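# A Polynomial-Time Algorithm for Comparing Knapsacks with Two Variables, and Hardness for Three

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** One knapsack *dominates* another if it has at least as many feasible solutions at every capacity. For two variables and rational weights, dominance is decided in polynomial time. A capacity at which it fails, and the least scale factor for which it holds, are also found in polynomial time. For every fixed number $n\ge3$ of variables, the problem is coNP-complete. Combined with known embedding criteria, the algorithm decides in polynomial time whether one four-dimensional ellipsoid with rational parameters embeds symplectically in another. The same holds for rational ball packings of a four-dimensional ball, and for embeddings of rational concave toric domains in rational convex ones.

**KEY WORDS AND PHRASES:** knapsack problem, polynomial-time algorithm, lattice point counting, continued fraction, Cremona transformation, symplectic embedding

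## 1. Introduction

For positive rational weights $a_1,\dots,a_n$, let $L(a_1,\dots,a_n;t)$ be the number of solutions of $\sum a_iX_i\le t$ in nonnegative integers. We study the problem

$$
\begin{aligned}
&\text{given} && a_1,\dots,a_n \text{ and } c_1,\dots,c_n \text{ in binary},\\
&\text{decide whether} && L(a_1,\dots,a_n;t)\ge L(c_1,\dots,c_n;t)\ \text{ for every real } t.
\end{aligned}\tag{1}
$$

If so, the first list *dominates* the second. Equivalently, for every $k$, the $k$th lightest filling of the first knapsack weighs no more than the $k$th lightest filling of the second. A capacity $t$ at which the inequality fails is a *violation*. For example, $(1,4)$ dominates $(2,2)$. The list $(3,15)$ has more solutions than $(7,7)$ for all large $t$, but $t=14$ is a violation.

Questions about a single capacity are well understood. Hirschberg and Wong [9] optimized over a knapsack with two variables in polynomial time by accelerating a subtractive algorithm, and conjectured that every fixed $n$ is tractable. Lenstra [12] proved this, and Barvinok [1] did the same for counting. Problem (1) concerns all capacities at once, and checking one period of the counting functions takes exponential time. Minimizing a lattice point count over translates is NP-hard for polygons with many sides [7] and for six-dimensional polytopes with boundedly many vertices [19].

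The case $n=2$ also arises in geometry. McDuff [15] proved that the interior of the ellipsoid $E(a,b)\subset\mathbb C^2$ embeds symplectically in $E(c,d)$ exactly when $(a,b)$ dominates $(c,d)$. Hutchings [10] points out that this condition can be difficult to check for given numbers. There is a finite procedure, Cremona reduction [5, 11, 13], but it can take exponentially many steps on a vector of exponential length. To our knowledge no polynomial-time method was known.

We determine the complexity of (1) for every fixed $n\ge 2$. It is solvable in polynomial time for $n=2$ (Corollary 1) and coNP-complete for $n\ge3$ (Theorem 5). Sections 2 and 3 give elementary proofs of the known criterion on which the algorithm rests. Section 4 contains the algorithm, Section 5 its geometric consequences, and Section 6 the hardness proof. Only Section 5 uses symplectic geometry.

## 2. A Preliminary Algorithm

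We work with vectors $v=(\mu;x_1,\dots,x_N)$ and the product
$$v\cdot v'=\mu\mu'-\sum x_ix_i'.$$
We call $\mu$ the *degree* and the $x_i$ the *entries*. The Euclidean product and norm are written $\langle\ ,\ \rangle$ and $|\ |$.

A *test vector* is an integer vector $A=(e;k_1,\dots,k_N)$ such that
$$e\ge0,\qquad I(A):=e(e+3)-\sum k_i(k_i+1)\ge0 .$$
It is *exceptional* if $I(A)=0$ and $A\cdot A=-1$. For instance, the vector $E_i$ whose only nonzero coordinate is $k_i=-1$ is exceptional, and $v\cdot E_i=x_i$.

We call $v$ *admissible* if $v\cdot A\ge0$ for every test vector $A$. Replacing an entry of a test vector by zero gives a test vector. Hence appending zeros to $v$ does not affect admissibility, and we always take $N$ odd and at least 11.

Let $F=(3;1,\dots,1,0,\dots,0)$, with nine ones. Consider the integer linear maps that act on the first ten coordinates alone, preserve the product, and fix $F$. A *legal map* is a composition of such maps and permutations of the entries. The determinants are $\pm1$, so legal maps form a group.

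One example is the *Cremona move* on three entries $x_i,x_j,x_k$. It subtracts $x_i+x_j+x_k-\mu$ from each of them and from $\mu$. It is the reflection $v\mapsto v+(v\cdot r)r$, where $r$ has degree 1, ones in positions $i,j,k$, and zeros elsewhere.

**ALGORITHM 1**

> Given an integer vector $v$ with $\mu>0$ and $v\cdot v\ge0$.
>
> (1) Sort the entries so that $x_1\ge\dots\ge x_N$.
>
> (2) If $x_N<0$, answer "not admissible." Otherwise, if $x_1+x_2+x_3\le\mu$, answer "admissible."
>
> (3) Apply the Cremona move to $x_1,x_2,x_3$ and return to (1).

*Remarks.* This is the known reduction procedure [5, 11, 13]. A combinatorial treatment related to the one below appears in [4]. On $(m+1;m,1,\dots,1)$, with $2m$ ones, the procedure makes $m$ moves.

**THEOREM 1.** *Let $v$ be an integer vector with $\mu>0$. If $v\cdot v<0$, then $v$ is not admissible. Otherwise Algorithm 1 halts with the correct answer.*

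**LEMMA 1.** *A legal map $g$ preserves $I$ and permutes the test vectors, so it preserves admissibility. If $v$ has positive degree and $v\cdot v\ge0$, then $gv$ has positive degree.*

PROOF. We may assume that $g$ acts on the first ten coordinates. Let a bar denote restriction to these. Then
$$I(A)=\bar A\cdot\bar A+\bar A\cdot F-\sum_{i>9}k_i(k_i+1),$$
which is preserved. The nonzero vectors with $\bar v\cdot\bar v\ge0$ form two connected components, distinguished by the sign of the degree. Since $g$ fixes $F$, it preserves each component. This proves the last assertion.

If $A$ is a test vector, then $\bar A+F/2$ has positive degree, and its square is at least $I(A)\ge0$. Hence the degree $e'$ of $gA$ satisfies $e'+3/2>0$. The value $e'=-1$ is excluded by $I(gA)\ge0$. □

PROOF OF THEOREM 1. Suppose $v\cdot v<0$. Because of the vectors $E_i$, we may assume $x\ge0$. Put $k_i=\max(0,\lfloor ex_i/|x|\rfloor-1)$. Then $A=(e;k)$ is a test vector, and $v\cdot A\le e(\mu-|x|)+2\sum x_i<0$ for large $e$.

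Now suppose $v\cdot v\ge0$. Every move lowers $\mu$, which remains a positive integer, so the algorithm halts. Admissibility never changes, and a negative answer is justified by $E_N$.

It remains to treat a sorted vector $v$ with $x_N\ge0$ and $x_1+x_2+x_3\le\mu$. Assume that $v\cdot A<0$ for some test vector $A$, and take one of least degree $e$. Replacing negative entries by zero and sorting does not increase $v\cdot A$, so let $k_1\ge\dots\ge k_N\ge0$.

If $k_1+k_2+k_3>e$, the Cremona move gives a test vector of smaller degree whose product with $v$ is $v\cdot A+(A\cdot r)(v\cdot r)<0$. Thus $k_1+k_2+k_3\le e$. With $p=3e-\sum k_i$, we obtain a form of Noether's inequality:
$$A\cdot A-k_3p=e(e-3k_3)-\sum k_i(k_i-k_3)\ge\sum_{i=1}^2(e-k_i)(k_i-k_3)\ge0 .$$
Also $A\cdot A+p=I(A)\ge0$. Whatever the sign of $p$, it follows that $A\cdot A\ge0$. Then $\langle x,k\rangle\le|x||k|\le\mu e$, a contradiction. □

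## 3. The Comparison Problem

After clearing denominators, let $a,b,c,d$ be positive integers with $c\le d$, of total length $s$.

*Problem 1.* Decide whether $(a,b)$ dominates $(c,d)$. If it does not, find a violation.

*Problem 2.* Find the least $\lambda$ such that $(a,b)$ dominates $(\lambda c,\lambda d)$.

Define the *weight sequence* $w(a,b)=w(b,a)$ as follows. It is empty if $a=0$. For $0<a\le b$, it is $a$ followed by $w(a,b-a)$. By induction, the squares of its terms add up to $ab$. Its runs of equal terms correspond to the divisions in Euclid's algorithm, so there are $O(s)$ runs. Put
$$w=w(a,b),\qquad w'=w(d-c,d),\qquad v=(d;w',w),\qquad u=(d;w',0,\dots,0).\tag{2}$$
Note that $v\cdot v=cd-ab$.

**THEOREM 2.** *The list $(a,b)$ dominates $(c,d)$ if and only if $v$ is admissible. If $A$ is a test vector with $v\cdot A<0$, then $u\cdot A$ is a violation.*

The equivalence is due to McDuff [14, 15]; see also [10]. The next two lemmas are counting versions of her identities. Let $\Delta(k)=k(k+1)/2$, and let $M(a,b;t)$ count the nonnegative integer solutions of $aX+bY<t$.

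**LEMMA 2.** *$M(a,b;t)$ is the minimum of $\sum\Delta(k_i)$ over the integer vectors $k$ with $\langle k,w\rangle\ge t$.*

PROOF. Negative $k_i$ can be replaced by zero. The cases $t\le0$ and $a=b$ are immediate, so let $t>0$ and $a<b$. By induction it suffices to show that
$$M(a,b;t)\le\Delta(k)+M(a,b-a;t-ka)$$
for all integers $k\ge0$, with equality for one of them.

There are $\Delta(k)$ points with $X+Y<k$. The remaining solutions are mapped injectively, by $X'=X+Y-k$, to solutions of $aX'+(b-a)Y<t-ka$. This gives the inequality.

Take $k=\lceil t/b\rceil$. Every point with $X+Y<k$ is then a solution. Also $t-ka\le k(b-a)$, so every solution $(X',Y)$ has $Y<k$ and comes from $X=X'+k-Y\ge0$. □

**LEMMA 3.** *If $e\ge0$ and $l$ are integral and $de-\langle l,w'\rangle\le t$, then*
$$L(c,d;t)\ge\Delta(e+1)-\sum\Delta(l_j).$$
*For $t\ge0$, equality holds for some such $e$ and $l$.*

PROOF. The case $c=d$ is immediate, so let $c<d$. There are $\Delta(e+1)$ nonnegative triples with $X+Y+Z=e$. For these, $cX+dY>t$ is equivalent to $(d-c)X+dZ<de-t$. Hence
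$$L(c,d;t)\ge\Delta(e+1)-M(d-c,d;de-t).$$
Take $e=\lfloor t/c\rfloor$. Every point counted by $L$ then has $X+Y\le e$. Since $de-t\le(d-c)e$, every point counted by $M$ has $X+Z\le e$. So equality holds for this $e$. Now apply Lemma 2. □

PROOF OF THEOREM 2. For $A=(e;l,k)$, the condition $I(A)\ge0$ says that
$$\sum\Delta(k_i)<\Delta(e+1)-\sum\Delta(l_j).\tag{3}$$
Let $A$ be a test vector with $v\cdot A<0$. Then $t=u\cdot A$ is less than $t'=\langle k,w\rangle$. The lemmas and (3) give $L(a,b;t)\le M(a,b;t')<L(c,d;t)$.

Conversely, let $t$ be a violation. Choose $t'>t$ with $M(a,b;t')=L(a,b;t)$. Choose $k$ attaining the minimum in Lemma 2 at $t'$, and $e,l$ giving equality in Lemma 3 at $t$. Then (3) holds, and $v\cdot A\le t-t'<0$. □

## 4. A Faster Algorithm

We store a vector in *block form*, as its degree and a list of values with multiplicities in binary. The vector $v$ in (2) has $O(s)$ blocks.

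Algorithm 1 is slow in two situations. In the first, one large entry takes part in many consecutive moves. We perform these together, as a de Jonquières transformation. The greedy use of such transformations is classical; see Blanc and Furter [3]. In the second, nine entries are close to $\mu/3$. There we use a translation from the affine Weyl group of type $E_8$. We show that these two shortcuts make the degree fall geometrically, however many entries there are.

Call $\ell=v\cdot F=3\mu-(x_1+\dots+x_9)$ the *level* of $v$. For $\ell>0$, define $z(v)\in\mathbb R^9$ by
$$z_i=\frac1\ell\Big(x_i-\frac{x_1+\dots+x_9}{9}\Big).$$
For an integer vector $\beta=(0;\beta_1,\dots,\beta_9,0,\dots,0)$ with $\sum\beta_i=0$, put
$$U_\beta v=v+\ell\beta-\big(v\cdot\beta+\tfrac12\ell\,\beta\cdot\beta\big)F .$$
Here $\beta\cdot\beta$ is even and $F\cdot F=\beta\cdot F=0$. Expanding the square shows that $U_\beta$ is legal. It adds $\beta_i$ to $z_i$.

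**ALGORITHM 2**

> Given an integer vector $v$ in block form with $\mu>0$ and $v\cdot v\ge0$.
>
> (1) Sort the entries and apply the halting tests of Algorithm 1.
>
> (2) Execute one of the following and return to (1).
>
> (i) *Case $x_1\ge0.34\mu$.* Let $f=\mu-x_1$. Let $m$ be largest with $x_{2m}+x_{2m+1}>f$, and let $\delta=x_2+\dots+x_{2m+1}-mf$. Subtract $\delta$ from $\mu$ and from $x_1$. Set $x_i\leftarrow f-x_i$ for $2\le i\le2m+1$.
>
> (ii) *Case $x_1<0.34\mu$.* If $|z(v)|>3$, set $v\leftarrow U_\beta v$, where $\beta_i=\lfloor z_1+\dots+z_{i-1}\rfloor-\lfloor z_1+\dots+z_i\rfloor$. Then, as long as some three of $x_1,\dots,x_9$ have sum greater than $\mu$, apply the Cremona move to them.

*Remarks.* Up to a permutation, (i) is the product of the Cremona moves in positions $(1,2j,2j+1)$ for $1\le j\le m$. Each of these preserves $f$ and lowers $\mu$.

In (ii) the level is positive. Indeed $x_1+\dots+x_9\le3|x|\le3\mu$. Equality throughout forces $x_1=\dots=x_9=\mu/3$, in which case the algorithm has already halted. Also $\sum z_i=0$, so $\sum\beta_i=0$.

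**THEOREM 3.** *Algorithm 2 decides admissibility in $O(1+\log\mu)$ iterations and in time polynomial in the length of the block form. If its input $v$ is not admissible, then $v\cdot A<0$ for some exceptional $A$.*

We first prove three lemmas. Primes denote values after one iteration.

**LEMMA 4.** *After (i), either the algorithm halts or $\mu'<0.99\mu$.*

PROOF. We claim that $x_i'+x_j'\le f$ whenever $2\le i<j$. If both entries changed, then $x_i+x_j>f$, which gives the claim. If neither changed, it follows from the maximality of $m$, since $N$ is odd. If only $x_i$ changed, the sum is $f-x_i+x_j\le f$.

Since $\mu'=x_1'+f$, no triple containing $x_1'$ has sum greater than $\mu'$. Every other triple has sum at most $3f/2$. So if the algorithm continues, $\mu'<3f/2\le0.99\mu$. □

**LEMMA 5.** *Step (ii) does not increase $\mu$, and its number of Cremona moves is bounded by an absolute constant.*

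PROOF. Restrict all vectors to their first ten coordinates. Let $v$ and $h$ have positive levels $\ell$ and $\ell_h$. The vector $v/\ell-h/\ell_h$ has level zero, so its degree is three times the mean of its entries. Its square is therefore $-|z(v)-z(h)|^2$. When $h\cdot h=1$ and $\ell_h=3$, expanding this square gives
$$v\cdot h=\frac{3\,v\cdot v}{2\ell}+\frac\ell6+\frac{3\ell}2\,|z(v)-z(h)|^2.\tag{4}$$

For $h_0=(1;0,\dots,0)$ we have $v\cdot h_0=\mu$ and $z(h_0)=0$. The translation preserves $\ell$ and $v\cdot v$, and it makes each $z_i$ a difference of two fractional parts. If it is applied, it therefore brings $|z(v)|$ below 3, and by (4) it lowers $\mu$.

Now let $v$ be the vector at the start of the Cremona moves, so that $|z(v)|\le3$. Let $g_j$ be the product of the first $j$ moves and put $h_j=g_j^{-1}h_0$. Each $h_j$ is an integer vector of square 1 and level 3, whence $z(h_j)\in\frac19\mathbb Z^9$.

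The degree after $j$ moves is $v\cdot h_j$, and it strictly decreases. By (4), the $z(h_j)$ are distinct points within distance 3 of $z(v)$. There are at most $55^9$ such points. □

**LEMMA 6.** *If (ii) is followed by another (ii), then $\mu'<0.99\mu$.*

PROOF. After the first of these iterations, all entries are below $0.34\mu'$, and some three have sum greater than $\mu'$. Each of the three exceeds $0.32\mu'$. They cannot all lie among the nine positions just processed. So one is an unchanged entry, of size at most $x_{10}$. Since $10x_{10}^2\le|x|^2\le\mu^2$, we get $\mu'<\mu/(0.32\sqrt{10})<0.99\mu$. □

PROOF OF THEOREM 3. All steps are legal, so the answer is correct as in Theorem 1. The degree stays a positive integer and never increases. By Lemmas 4 and 6, any two consecutive iterations after which the algorithm continues multiply it by less than $0.99$. This bounds the number of iterations.

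An iteration creates at most nine new blocks. In (i), let $J$ be the number of $i\ge2$ with $x_i>f/2$. Then $2m=J$ if $J$ is even. If $J$ is odd, one comparison decides between $2m=J-1$ and $2m=J+1$. Thus (i) takes a constant number of scans of the blocks, and (ii) takes a constant number of arithmetic operations. At the start of either step the entries lie in $[0,\mu]$, so all numbers computed have $O(\log N\mu)$ bits.

Finally, suppose that the answer is negative, and let $g$ be the product of all maps applied. Then $A=g^{-1}E_N$ is exceptional and $v\cdot A<0$. □

**COROLLARY 1.** *Problem 1 can be solved in polynomial time. The decision takes $O(s^2\log s)$ arithmetic operations and comparisons on numbers of $O(s)$ bits.*

PROOF. If $ab>cd$, then $t=3(a+b)cd$ is a violation, since comparison of areas gives
$$L(a,b;t)\le\frac{(t+a+b)^2}{2ab}<\frac{t^2}{2cd}\le L(c,d;t).$$
Otherwise run Algorithm 2 on the vector $v$ of (2). There are $O(s)$ iterations, each sorting and scanning $O(s)$ blocks.

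If the answer is negative, Theorem 2 shows that $u\cdot g^{-1}E_N$ is a violation. This number is the last entry of $gu$. To find it, apply to $u$ every linear map that is applied to $v$. If blocks are never merged, $u$ remains constant on each block. Its coordinates grow by $O(s)$ bits per iteration. □

For $(3,15)$ and $(7,7)$, omitting zeros, $v=(7;3,3,3,3,3)$. One step (i) gives $(3;-1,1,1,1,1)$ and sends $u$ to $(21;14,7,7,7,7)$. The entry of $gu$ in the position of $-1$ is the violation 14.

We turn to Problem 2, in a form that will also serve in Section 5.

**THEOREM 4.** *Let $d$ be a positive integer, and let $w'$ and $w$ be lists of positive integers in block form, with $w$ nonempty. Suppose that $v(\lambda)=(\lambda d;\lambda w',w)$ is admissible for all large $\lambda$. Then there is a least $\lambda^*>0$ for which it is admissible. The square of $\lambda^*$ is rational and can be computed in polynomial time.*

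The proof uses an estimate of the kind given by McDuff and Schlenk [17].

**LEMMA 7.** *Let $v$ be a real vector with $\mu>0$ and $v\cdot v=0$, and put $p=3\mu-\sum x_i$. If $A=(e;k)$ is exceptional and $v\cdot A<0$, then*
$$2e\,|v\cdot A|\le\mu\qquad\text{and}\qquad e\,|p|\le\mu(1+\sqrt N).$$

PROOF. Put $y=k-(e/\mu)x$. Then $\langle x,y\rangle=-v\cdot A>0$. The equation $|k|^2=e^2+1$ becomes $2(e/\mu)\langle x,y\rangle+|y|^2=1$. This gives the first bound and $|y|\le1$. The equation $\sum k_i=3e-1$ becomes $ep/\mu=1+\sum y_i$, which gives the second. □

PROOF OF THEOREM 4. For a test vector $A$, write $v(\lambda)\cdot A=\lambda t(A)-t'(A)$. By hypothesis $t(A)\ge0$, and $t(A)>0$ whenever $t'(A)>0$. Put $D=d^2-|w'|^2$ and $W=|w|^2$. Theorem 1, applied at rational $\lambda$ after scaling, shows that $D>0$ and that the admissible positive $\lambda$ form an interval $[\lambda^*,\infty)$ with $\lambda^*\ge\lambda_0=\sqrt{W/D}$.

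Let $\mathcal A$ be the set of exceptional $A$ with $v(\lambda_0)\cdot A<0$. Apply Lemma 7 to
$$v=D\,v(\lambda_0)=(\omega d;\omega w',Dw),\qquad\omega=\sqrt{DW}.$$
If $\omega$ is an integer, then $|v\cdot A|\ge1$ on $\mathcal A$. Otherwise $p=\omega p_1-p_2$ with integers $p_1$ and $p_2>0$. In that case $\omega^2p_1^2-p_2^2$ is a nonzero integer, so $|p|\ge1/(\omega|p_1|+p_2)$. Either way, the degrees in $\mathcal A$ have an explicit bound of polynomial length. So do the entries, because $|k|^2=e^2+1$. In particular $\mathcal A$ is finite.

Suppose $\lambda^*>\lambda_0$. For each rational $\lambda$ strictly between them, Theorem 3 gives an exceptional $A$ with $v(\lambda)\cdot A<0$. It belongs to $\mathcal A$, since $t(A)\ge0$. Hence $\lambda^*=\max_{A\in\mathcal A}t'(A)/t(A)$.

In all cases, then, $(\lambda^*)^2$ is a fraction whose numerator and denominator are at most a known number $Z$ of polynomial length. Bisection on $\lambda$, using Theorems 1 and 3, locates this fraction with error less than $1/(2Z^2)$. A continued fraction expansion then recovers it exactly. □

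**COROLLARY 2.** *Problem 2 can be solved exactly in polynomial time, the answer being given by its square.*

PROOF. By Theorem 2 and scaling, for rational $\lambda>0$ the list $(a,b)$ dominates $(\lambda c,\lambda d)$ exactly when $v(\lambda)$ is admissible. This holds once $\lambda c\ge\max(a,b)$. Both conditions are closed and monotone in $\lambda$, so Theorem 4 applies. □

## 5. Symplectic Embeddings

A region $\Omega$ in the first quadrant defines the *toric domain*
$$X_\Omega=\{(\zeta_1,\zeta_2)\in\mathbb C^2:(\pi|\zeta_1|^2,\pi|\zeta_2|^2)\in\Omega\}.$$
The triangle with legs $a,b$ on the axes gives the ellipsoid $E(a,b)$, and $B(a)=E(a,a)$ is a ball.

We consider polygons $\Omega$ with rational vertices, bounded by a segment of each axis starting at the origin and by a path joining the ends of these segments. The domain is *concave* if the path is the graph of a convex function. It is *convex* if $\Omega$ is convex. Ellipsoids are both. We use two published results.

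(a) Disjoint open balls of sizes $x_1,\dots,x_N>0$ embed symplectically in $B(\mu)$ if and only if $(\mu;x)$ is admissible. This is [10, Theorem 2], which builds on [2, 16].

(b) A concave $\Omega_1$ has a weight sequence $w$, described below. A convex $\Omega_2$ has a head $d$, the least number such that $X+Y\le d$ on $\Omega_2$. Removing $\Omega_2$ from the triangle with legs $d,d$ leaves at most two pieces. Explicit unimodular affine maps turn these into concave regions, whose weights together form a list $w'$. Cristofaro-Gardiner [6] proved that $\operatorname{int}X_{\Omega_1}$ embeds symplectically in $\operatorname{int}X_{\Omega_2}$ if and only if disjoint open balls with sizes $w',w$ embed symplectically in $B(d)$.

**COROLLARY 3.** *In dimension four, the following can be done in polynomial time.*

1. *Decide whether given open balls embed disjointly and symplectically in a given ball, where sizes are rational and multiplicities are in binary.*
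2. *Given the rational vertices of a concave $\Omega_1$ and a convex $\Omega_2$, decide whether $\operatorname{int}X_{\Omega_1}$ embeds symplectically in $\operatorname{int}X_{\Omega_2}$.*
3. *For the same data, compute exactly the square of the infimum of the $\lambda$ for which $\operatorname{int}X_{\Omega_1}$ embeds symplectically in $\operatorname{int}X_{\lambda\Omega_2}$.*

PROOF. Clear denominators. For large $\lambda$ we have $\Omega_1\subset\lambda\Omega_2$, which gives the hypothesis of Theorem 4. By (a), (b) and Theorems 1, 3 and 4, it suffices to compute the weights of a concave region in block form.

Let its path have edge vectors $(p_i,-q_i)$, $1\le i\le m$, where $p_i,q_i$ are positive integers of at most $s$ bits. The recursive definition in [6] removes the largest triangle $X+Y\le w_1$ and shears the remaining pieces into standard position. In terms of the edges it reads as follows. Output $w_1=\sum\min(p_i,q_i)$. Then treat separately the list of pairs $(p_i,q_i-p_i)$ with $p_i<q_i$ and the list of pairs $(p_i-q_i,q_i)$ with $p_i>q_i$.

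In the whole recursion, a list splits or loses a pair at most $2m$ times. While all pairs in a list satisfy $p_i<q_i$, the output is constant. This run has length $\min_i(\lceil q_i/p_i\rceil-1)$ and is produced as one block. The case in which all $p_i>q_i$ is symmetric. Between splits or losses, successive runs follow the divisions of Euclid's algorithm on each pair, so there are $O(s)$ of them. The total is $O(ms)$ blocks. □

## 6. Three Variables

**THEOREM 5.** *For every fixed $n\ge3$, problem (1) is coNP-complete.*

We construct two knapsacks with two variables whose counts first come close near a capacity $T$. Their difference there is governed by a sum of fractional parts that is hard to maximize. A third weight, equal to $T$, prevents any later violation.

Periodic terms of lattice point counts were used for hardness by Eisenbrand and Hähnle [7], with many edges. Here a single edge carries all the terms. The idea of storing an instance in a continued fraction comes from Nguyen and Pak [18].

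Write $\{y\}$ for the fractional part of $y$ and $y_+$ for $\max(y,0)$. Apart from $L$, the notation of this section is independent of the earlier ones.

**LEMMA 8.** *Given an integer $P\ge2$, integers $r_j$, positive integers $m_j$, and a rational $K$ with $1\le K\le\sum m_j$, put*
$$\sigma(e)=\sum_{j=1}^Jm_j\{r_je/P\}\qquad(e\in\mathbb Z).$$
*It is NP-hard to distinguish $\max\sigma\ge K$ from $\max\sigma\le K-1$.*

PROOF. Given integers $0\le\alpha_i<\beta_i$, $1\le i\le h$, it is NP-complete to decide whether some $e$ satisfies $e\not\equiv\alpha_i\pmod{\beta_i}$ for all $i$. This result of Stockmeyer and Meyer is problem AN2 in [8]. Let $B=\prod\beta_i$, $p=B+1$, $P=Bp$, and
$$\sigma(e)=2hp\Big\{\frac ep\Big\}+\sum_{i=1}^h\left(\Big\{\frac e{\beta_i}+\frac{e\alpha_iB}{\beta_ip}\Big\}+\Big\{-\frac e{\beta_i}+\frac{e(\beta_i-\alpha_i)B}{\beta_ip}\Big\}\right).$$
Put $K=2h(p-1)+h+h/p$.

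If $e\not\equiv-1\pmod p$, then $\sigma(e)\le2h(p-2)+2h\le K-1$. If $e\equiv-1\pmod p$, the two terms with index $i$ are
$$\Big\{\frac{e-\alpha_i}{\beta_i}\Big\}+\frac{\alpha_i}{\beta_ip}\qquad\text{and}\qquad\Big\{\frac{\alpha_i-e}{\beta_i}\Big\}+\frac{\beta_i-\alpha_i}{\beta_ip}.$$
Hence $K-\sigma(e)$ is the number of $i$ with $e\equiv\alpha_i\pmod{\beta_i}$. Since $p$ and $B$ are coprime, the residue of $e$ modulo $B$ is unrestricted. □

**LEMMA 9.** *Given $P\ge2$, integers $r_j$, and positive integers $b_j$ with sum $b$, one can compute in polynomial time a rational $\theta_0\in(0,1)$ and an integer $Y\ge b$ with the following property. For every integer $e$ and every $t\equiv e/P\pmod1$,*
$$0\le\sum_{y=0}^{Y-1}\big(\{t-y\theta_0\}-\tfrac12\big)-\sum_{j=1}^Jb_j\big(\{r_je/P\}-\tfrac12\big)<1 .$$

PROOF. Let $\Lambda=Pb^2$ and $r_0=0$. Choose $a_j\in\{1,\dots,P\}$ congruent to $r_j-r_{j-1}$ modulo $P$. Define the continued fraction
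$$\theta_0=[0;a_1,\Lambda,a_2,\Lambda,\dots,a_J,\Lambda].$$
Let $p_j/q_j$ be the convergent ending at $a_j$. By the recurrence for convergents, those ending at a $\Lambda$ have denominators congruent to 1 modulo $P$, and $q_j\equiv r_j\pmod P$. Moreover
$$0<\delta_j:=p_j-q_j\theta_0\le\frac1{\Lambda q_j}.$$

Put $Y=\sum b_jq_j$. Divide $0,\dots,Y-1$ into consecutive intervals: first $b_J$ of length $q_J$, then $b_{J-1}$ of length $q_{J-1}$, and so on. An interval of length $q_j$ begins at a number $y_0$ that is a sum of at most $b-1$ terms $q_i$ with $i\ge j$. Thus for $0\le y<q_j$,
$$t-(y_0+y)\theta_0\equiv t-\frac{yp_j}{q_j}+\eta_y\pmod1,\qquad0\le\eta_y<\frac b{\Lambda q_j}\le\frac1{Pq_j}.$$
The number $t-yp_j/q_j$ is a multiple of $1/(Pq_j)$, so adding $\eta_y$ increases its fractional part by exactly $\eta_y$. Since $p_j$ and $q_j$ are coprime, Hermite's identity gives
$$\sum_{y=0}^{q_j-1}\big(\{t-yp_j/q_j\}-\tfrac12\big)=\{q_jt\}-\tfrac12=\{r_je/P\}-\tfrac12 .$$
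The errors $\eta_y$ from all $b$ intervals add up to less than $b^2/\Lambda<1$. □

We now give the construction. Take an instance from Lemma 8, put $R=1000P$, and apply Lemma 9 with $b_j=Rm_j$. Then $Y\ge b\ge RK\ge2000$. Define
$$\gamma=100+\frac1P,\qquad\kappa=1-\frac1\gamma,\qquad\psi=\gamma Y^2,\qquad\theta=\theta_0+\Big\lfloor\gamma\psi\Big(1+\frac\kappa{Y-3/4}\Big)\Big\rfloor .$$
We compare $(1,\theta)$ with $(\gamma,\psi)$. Without the rounding terms, the difference of their counts is
$$\Phi(t)=\sum_{y\ge0}(t-y\theta)_+-\frac1\gamma\sum_{y\ge0}(t-y\psi)_+ .$$
For real $x$, write $t_x=(Y-1+x)\theta$.

**LEMMA 10.**

*(a) $\Phi(t)\ge0.004\,\theta$ for $\psi\le t\le t_{0.4}$, and $\Phi(t_{0.6})\le-0.04\,\theta$.*

*(b) The slope of $\Phi$ is at least $-1$ on $[t_0,t_{0.6}]$ and is negative on $[t_{0.4},t_{0.6}]$.*

*(c) Let $t_{0.4}\le T\le t_{0.6}$ and $\Psi(t)=\sum_{y\ge0}(t-T-y\theta)_+$. Then $\Phi(t)+\Psi(t)\ge\Phi(T)+(t-T)/8$ for all $t\ge T$.*

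PROOF. Define $\rho$ and $\varepsilon$ by $\rho=\theta/\psi=\gamma(1+\varepsilon)$. Then $\varepsilon$ differs from $\kappa/(Y-3/4)$ by less than $10^{-4}Y^{-2}$. It follows that $1/(2Y)<\varepsilon<1/Y$, that $100<\rho<101$, and that
$$u_0:=\kappa/\varepsilon=Y-1+\xi\qquad\text{with }0.24<\xi<0.26 .$$
Put $u=t/\theta=Y-1+x$ and $\varphi(u)=\{u\}(1-\{u\})/2$. For $u\ge0$ we have $\sum_{y\ge0}(u-y)_+=u^2/2+u/2+\varphi(u)$. Therefore
$$\frac{\Phi(t)}\theta=\frac{\kappa u}2\Big(1-\frac u{u_0}\Big)+\varphi(u)-\frac{\varphi(\rho u)}{\gamma\rho},\tag{5}$$
and, away from the breakpoints,
$$\Phi'(t)=-\{x\}-\varepsilon(x-\xi)+\{\rho u\}/\gamma .\tag{6}$$
Part (b) follows from (6).

For (a), the last term of (5) has absolute value below $2\cdot10^{-5}$. The first term is concave. It exceeds $0.0048$ at $u=1/\rho$ and $0.11$ at $u=Y-1$. This settles $\psi\le t\le t_0$. For $0\le x\le1$, the first two terms have the concave sum
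$$\frac{\kappa u}{2u_0}(\xi-x)+\frac{x(1-x)}2 .$$
This sum exceeds $0.11$ at $x=0$, exceeds $0.039$ at $x=0.4$, and is below $-0.04$ at $x=0.6$.

For (c), write $T=t_\tau$. By (6), for $x\ge\tau$ the slope of $\Phi+\Psi$ is at least
$$g(x)=\lfloor x-\tau\rfloor+1-\{x\}-\varepsilon x .$$
On $[\tau,1)$ this function decreases, so its mean over any initial segment is at least $(1-\tau)/2-\varepsilon>1/8$. On $[1,1+\tau)$ it is at least $1-\tau-2\varepsilon>1/8$. For $x\ge1+\tau$ we have $\lfloor x-\tau\rfloor\ge x/3$, so again $g(x)>1/8$. Integration gives (c). □

PROOF OF THEOREM 5. The function $L(\gamma,\psi;t)$ jumps only at points $t=\gamma e$ with $e$ a nonnegative integer, so only these capacities need to be checked against it. Put
$$D(t)=L(1,\theta;t)-L(\gamma,\psi;t),\qquad\nu(t)=\lfloor t/\psi\rfloor+1,\qquad\Gamma(t)=\Phi(t)-\nu(t)+\frac{Y+b}2 .$$
For $t=\gamma e$ we have
$$L(\gamma,\psi;t)=\frac1\gamma\sum_{y\ge0}(t-y\psi)_++\nu(t),\qquad L(1,\theta;t)=\sum_{0\le y\le t/\theta}\big(t-y\theta+1-\{t-y\theta_0\}\big).$$
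Consequently
$$D(t)\ge\Phi(t)-\nu(t)\ge\Gamma(t)-Y.\tag{7}$$
If in addition $t_0\le t<t_1$, the last sum has exactly $Y$ terms. Since $t\equiv e/P\pmod1$, Lemma 9 gives
$$\Gamma(t)-R\sigma(e)-1<D(t)\le\Gamma(t)-R\sigma(e).\tag{8}$$

*Choice of $T$.* We have $\theta>10^4Y^2$. Hence $Y$, $b$, $RK$, and $\nu(t)$ for $t\le t_1$ are all less than $10^{-5}\theta$. By Lemma 10, $\Gamma$ decreases on $[t_{0.4},t_{0.6}]$ from above $RK$ to below zero. It falls by at most 2 over any subinterval of length at most 1. Bisection therefore finds a rational $T$ in this interval with
$$R(K-\tfrac12)\le\Gamma(T)\le R(K-\tfrac12)+2 .$$

*Case $\max\sigma\ge K$.* Since $\sigma$ has period $P$, there is a $t=\gamma e$ in $[T-\gamma P,T)$ with $\sigma(e)\ge K$. Lemma 10(b) gives $\Gamma(t)\le\Gamma(T)+101P+1$. By (8),
$$D(t)\le-R/2+101P+3<0 .$$
As $t<T$, this remains a violation when any weights of size at least $T$ are added to the two lists.

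*Case $\max\sigma\le K-1$.* We show that $(1,\theta,T)$ dominates $(\gamma,\psi)$. Let $t=\gamma e$.

- For $t<\psi$, we have $L(\gamma,\psi;t)\le\lfloor t\rfloor+1$, so $D(t)\ge0$.
- For $\psi\le t\le t_{0.4}$, Lemma 10(a) and (7) give $D(t)>0$.
- For $t_{0.4}\le t\le T$, inequality (8) gives $D(t)>\Gamma(T)-R(K-1)-1>0$.

Now let $t>T$. The solutions that use the third weight exactly once number $L(1,\theta;t-T)\ge\Psi(t)$. So it suffices to show $D(t)+\Psi(t)\ge0$. Lemma 10(c) and the bound $\nu(t)\le\nu(T)+1+(t-T)/\psi$ give
$$\Gamma(t)+\Psi(t)\ge R(K-\tfrac12)-1+\frac{t-T}{10}.$$
If $t<t_1$, then (8) yields $D(t)+\Psi(t)>R/2-2>0$. If $t\ge t_1$, then $t-T\ge0.4\,\theta$, and (7) yields $D(t)+\Psi(t)\ge0.04\,\theta-Y-1>0$.

*Equal numbers of variables.* Give the second list the further weight $C=48\theta T$. Nothing changes for $t<C$. For $t\ge C$,
$$L(\gamma,\psi,C;t)\le\frac{8t^3}C=\frac{t^3}{6\theta T}\le L(1,\theta,T;t),$$
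the last step by comparison with the volume of the simplex. Thus $(1,\theta,T)$ dominates $(\gamma,\psi,C)$ exactly in the second case.

For $n>3$, append $n-3$ copies of $C$ to both lists. Each copy replaces a counting function $L(t)$ by $\sum_{j\ge0}L(t-jC)$, which preserves dominance. A violation below $T$ also persists. The whole construction takes polynomial time, so (1) is coNP-hard.

*Membership in coNP.* Scale the weights to integers and let $Q$ be their product. Only integer capacities matter. For fixed $0\le r<Q$, the difference of the two counts at $t=r+jQ$, $j\ge0$, is a polynomial in $j$ of degree at most $n$. This follows from the partial fraction expansions of their generating functions.

The values of this polynomial at $j=0,\dots,n$ are integers of polynomial length, so its coefficients have polynomial length. By Cauchy's bound on roots, if it is negative at some nonnegative integer, it is negative at one of polynomial length. Barvinok's algorithm [1] verifies the corresponding violation. □

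**COROLLARY 4.** *For two variables, deciding whether there is a violation below a given bound is NP-complete. In particular, finding the least violation is NP-hard.*

PROOF. In the construction, $(1,\theta)$ and $(\gamma,\psi)$ have a violation below $T$ exactly when $\max\sigma\ge K$. After the weights are scaled to integers, an integer violation can be guessed and then checked by [1]. □

## 7. Concluding Remarks

Optimization and counting for one knapsack are polynomial for every fixed number of variables. Unless P = NP, comparison is polynomial only up to two. Even with two variables, some violation can be found in polynomial time while the first one is NP-hard to find.

Theorem 5 implies no hardness for symplectic embeddings in dimension six, because dominance does not characterize them there [10]. All our complexity bounds assume rational data, and we have not tried to reduce the constant in Lemma 5. We leave open whether Problem 1 remains polynomial for algebraic weights, and whether it can be solved as quickly as a greatest common divisor.
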